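# The limits of componentwise fast convergence for primal Newton methods with prescribed convex barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould, Orban, Sartenaer and Toint showed that path-following on a smoothly perturbed full-rank system converges componentwise Q-superlinearly with one linear solve per parameter update. They asked whether the usual perturbation of primal interior methods can be improved. We study whether any convex barrier recovers their one-solve property, when steps have unit length and the barriers are prescribed in advance. No sequence of convex barriers does so for all objectives: already with one variable, one bound and a fixed starting point, the smooth objectives on which the Q-order exceeds one form a meagre set. Yet a single sequence of smooth convex barriers does so almost always. On every nondegenerate nonlinear program whose active multipliers avoid a fixed null set, one pure Newton step per barrier gives strictly feasible iterates with Q-order 1.01. This holds in norm and in each component in which the limiting tangent is nonzero, when the method starts from an accurate solution of a sufficiently late penalty subproblem.

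**Key words.** primal interior methods, barrier functions, componentwise Q-superlinear convergence, lower bounds

## 1. Introduction

Our subject is the final phase of primal interior methods for

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^m$. Let $L(x,y)=f(x)-y^Tc(x)$, and let $x^*$ be a Karush–Kuhn–Tucker point with multipliers $y^*$ and nonempty active set $\mathcal A$. We call the problem *nondegenerate* if

**A1.** $f$ and $c$ have Lipschitz continuous second derivatives near $x^*$, and

**A2.** the gradients $\nabla c_i(x^*)$, $i\in\mathcal A$, are linearly independent, $y_i^*>0$ for $i\in\mathcal A$, and $\nabla^2_{xx}L(x^*,y^*)$ is positive definite on the subspace orthogonal to these gradients.

A *sequence of convex barriers* is a sequence of convex $C^2$ functions $\phi_k$ on $(0,\infty)$ such that $\phi_k(t)\to\infty$ as $t\downarrow0$, and $\phi_k'(t)\to0$ as $k\to\infty$ for each $t>0$. With $\psi_k=-\phi_k'$, the stationary points of $f+\sum_i\phi_k(c_i)$ solve the perturbed system

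$$\nabla f(x)=h_k(x),\qquad h_k(x)=\sum_{i=1}^m\psi_k(c_i(x))\nabla c_i(x). \tag{1.2}$$

The usual choice is $\phi_k(t)=-\mu_k\log t$ with $\mu_k\downarrow0$. It has a well-known defect [2,13].

*Example 1.1.* Minimize $\lambda x$ subject to $x\ge0$, where $\lambda>0$. The logarithmic barrier with parameter $\mu$ has minimizer $x=\mu/\lambda$. After the parameter is changed to $\mu_+$, a Newton step leads to $(2-\mu/\mu_+)x$. This point is strictly feasible only if $\mu_+>\mu/2$. □

Gould, Orban, Sartenaer and Toint [7] proved that no such difficulty arises for a full-rank system $F(x)=0$ with a suitable smooth perturbation $h(x,\mu)$. For a prescribed schedule $\mu_{k+1}=\mu_k^\theta$ with $1<\theta<2$, one linear solve per update eventually suffices. The iterate associated with $\mu$ has the form $x^*+\mu x'+o(\mu)$, so every component with $x_i'\ne0$ converges with Q-order $\theta$. This covers primal-dual methods [6]; see [8] for higher-order extrapolation. It does not cover (1.2), where the perturbation is singular at the solution. In their conclusion, they ask whether some $x$-dependent perturbation is better than the usual one for primal interior methods.

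Earlier work recovers superlinear convergence by changing the steps. Dussault [3] combines extrapolation with Newton correction and obtains limiting order $4/3$ per update. Dussault and Elafia [4] optimize the number of corrections. For linear objectives, line searches help [14,15]. Nesterov and Tunçel [9] use a predictor-corrector scheme with adaptive step sizes for a class of conic problems. The negative results that we know of [11,13] concern the logarithmic barrier, and so leave open whether another barrier behaves better.

We take "better" to mean having the property established in [7]: Q-order above one, with one solve and a unit step for each prescribed update. For convex barriers, the answer has two parts.

* **No choice works for every objective.** For the constraint $x\ge0$ in one variable and a fixed starting point, every sequence of convex barriers fails outside a meagre set of smooth objectives (Theorem 3.1 and Corollary 3.1). We assume no self-concordance, no scaling law and no proximity to a path.
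* **One choice works for almost every nondegenerate problem.** There is a sequence of $C^\infty$ convex barriers on which Newton's method, suitably started, has the expansion of [7] with $\theta=1.01$ whenever the active multipliers avoid a fixed null set (Theorem 4.1). The dimension is arbitrary and the constraints may be nonlinear.

Both results rest on one observation. To reduce a slack by a large factor with a bounded perturbation, a step must know the multiplier accurately, and a primal method can store that information only in its iterate. We store it in the digits of the slack, rearranging them at each step. A connectedness argument shows that no encoding works for a whole open set of objectives.

Signalling through a quantized state is an idea familiar from Witsenhausen's example in control theory [12]. Showing that fast convergence is confined to a topologically small set is in the spirit of the asymptotic setting of information-based complexity [10]. We use no result from either source.

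Norms are Euclidean and $e$ is the vector of ones. Estimates written with $O$, $o$, $\Omega$ and $\Theta$ may depend on the problem, but are uniform in the starting index and starting point. We write $|S|$ for Lebesgue measure. A set is *meagre* if it is a countable union of nowhere dense sets. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$.

In §2 we define the methods and estimate a single step. The lower bound is proved in §3, and the barriers are constructed in §4. We examine the assumptions in §5 and conclude in §6.

## 2. A class of primal iterations

We consider steps $s$ defined by

$$\Big[\nabla^2f-\sum_i q_k(c_i)\nabla^2c_i+\sum_i w_k(c_i)\nabla c_i\nabla c_i^T\Big]s=\sum_i p_k(c_i)\nabla c_i-\nabla f, \tag{2.1}$$

under the following assumption.

**A3.** The functions $p_k,q_k,w_k:(0,\infty)\to\mathbb R$ are continuous and are fixed before the iteration starts.

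The *pure Newton* step for (1.2) has $p_k=q_k=\psi_k$ and $w_k=-\psi_k'$. The *extrapolated* step, which keeps the previous barrier in the matrix [2,3], has $p_k=\psi_k$, $q_k=\psi_{k-1}$ and $w_k=-\psi_{k-1}'$.

> **Algorithm 2.1: Primal iteration with one solve per update**
>
> Given an index $k_0$ and a strictly feasible $x^{k_0}$, set $k=k_0$.
>
> **Step 1** [*Solve*]. Compute $s^k$ from (2.1), evaluated at $x^k$.
>
> **Step 2** [*Update*]. Set $x^{k+1}=x^k+s^k$, increase $k$ by one and go to Step 1.

The iteration is *well defined* if all its matrices are nonsingular and all its iterates are strictly feasible.

Let $A(x)$ be the Jacobian of the active constraints. By **A2**, the matrix

$$K=\begin{bmatrix}\nabla^2_{xx}L(x^*,y^*)&-A(x^*)^T\\ A(x^*)&0\end{bmatrix}$$

is nonsingular. Let $Xb$ denote the first block of $K^{-1}(0,b)$, and define the tangent $x'=Xe$. Since $A(x^*)x'=e$, we have $x'\neq0$.

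The two lemmas of this section are needed only in §4 and §5.

**Lemma 2.1.** *Under **A1**–**A2**, there are $\delta,C>0$ with the following property. Let $x$ be strictly feasible, and let $p_k,q_k,w_k$ vanish at $c_i(x)$ for $i\notin\mathcal A$. For $i\in\mathcal A$, denote their values at $c_i(x)$ by $\hat p_i,\hat q_i,\hat w_i$, assume $\hat w_i>0$, and set*

$$b_i=c_i(x)+(\hat p_i-y_i^*)/\hat w_i. \tag{2.2}$$

*Suppose that, for some $d,\nu,\omega\in[0,\delta]$,*

$$\|x-x^*\|\le d,\qquad \|b\|\le d,\qquad |\hat q_i-y_i^*|\le\nu,\qquad 1/\hat w_i\le\omega\qquad(i\in\mathcal A).$$

*Then (2.1) has a unique solution $s$, and*

$$\|x+s-x^*-Xb\|\le Cd(d+\nu+\omega), \tag{2.3}$$

$$|c_i(x+s)-b_i|\le Cd(d+\omega)\qquad(i\in\mathcal A). \tag{2.4}$$

*Proof.* The inactive constraints do not enter (2.1), so we discard them. Put $H=\nabla^2_{xx}L(x,\hat q)$, $A=A(x)$ and $W=\operatorname{diag}(\hat w)$. In the unknowns $u=x+s-x^*$ and $v=\hat p-WAs-y^*$, system (2.1) is equivalent to

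$$\begin{bmatrix}H&-A^T\\A&W^{-1}\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}H(x-x^*)-\nabla_xL(x,y^*)\\ b+A(x-x^*)-c(x)\end{bmatrix}.$$

By **A1**, the matrix is $K+O(d+\nu+\omega)$ and the right-hand side is $(0,b)+O(d^2+d\nu)$. For small $\delta$, this gives unique solvability and (2.3), and shows that $u$, $v$ and $s$ are $O(d)$. Finally, $c(x)+As=b-W^{-1}v$, which gives (2.4). ∎

Given $\mu_0\in(0,1)$ and $\theta,\gamma>1$, define

$$\mu_{k+1}=\mu_k^\theta,\qquad \sigma_k=\mu_k^\gamma,\qquad t_k(z)=\mu_k-\sigma_kz,\qquad \ell_k(t)=\frac{\mu_k-t}{\sigma_k}. \tag{2.5}$$

The map $t_k$ stores a number $z$ in a slack close to $\mu_k$, and its inverse $\ell_k$ reads that number back.

Let $\mathcal B$ be a sufficiently small fixed ball about $x^*$. We call $x\in\mathcal B$ *$k$-centred* if

$$\Big\|\nabla f(x)-\sum_i\max\{\ell_k(c_i(x)),0\}\nabla c_i(x)\Big\|\le\mu_k. \tag{2.6}$$

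This is an ordinary stopping test for minimizing the shifted penalty function $f+\frac1{2\sigma_k}\sum_i\max\{\mu_k-c_i,0\}^2$. As in [7], we leave the task of reaching such a point to a global method.

**Lemma 2.2.** *Under **A1**–**A2**, there is $M\ge\|x'\|+1$ such that, for all large $k$, $k$-centred points exist, and each of them is strictly feasible and satisfies*

$$\|x-x^*\|\le M\mu_k,\qquad |\ell_k(c_i(x))-y_i^*|\le M\mu_k\quad(i\in\mathcal A).$$

*Proof.* For small $\mathcal B$ and large $k$, the inactive terms of (2.6) vanish, and we again discard those constraints. Let $z_i=\max\{\ell_k(c_i(x)),0\}$. Linear independence gives $z-y^*=O(\|x-x^*\|+\mu_k)$. Hence $z>0$ and $c(x)=\mu_ke-\sigma_kz$, which is positive and $O(\mu_k)$.

The map $(x,z)\mapsto(\nabla_xL(x,z),c(x))$ vanishes at $(x^*,y^*)$ and has Jacobian $K$ there. Its value at our point is $O(\mu_k)$, so the inverse function theorem gives the bounds. Existence follows from the implicit function theorem applied to $\nabla_xL(x,z)=0$, $c(x)+\sigma z=\mu e$. ∎

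## 3. No convex barrier is fast for all objectives

In this section $n=m=1$, $c(x)=x$, $x^*=0$ and $k_0=1$. Algorithm 2.1 becomes

$$\big[f''(x^k)+w_k(x^k)\big](x^k-x^{k+1})=f'(x^k)-p_k(x^k). \tag{3.1}$$

Fix $a>0$ and $\bar f\in C^\infty[0,\infty)$ with $\bar f'(0)>0$, and let

$$\mathcal F=\{f\in C^\infty[0,\infty)\mid f'(0)>0,\ f=\bar f\text{ on }[a,\infty)\},$$

with the topology of uniform convergence of each derivative on $[0,a]$. Every member satisfies **A1**–**A2**. The set $\mathcal F$ is open in a complete metric space, so the complement of a meagre subset is dense.

We also fix $x^1>0$ and the functions $p_k,w_k$. They may depend on $a$ and $\bar f$ in any way. In particular, they may use everything learned by an earlier phase that evaluated $f$ only on $[a,\infty)$.

We say that the iteration is *fast for $f$* if it is well defined, $x^k\to0$, and

$$x^{k+1}=O\big(x^k/|\log x^k|^r\big)\quad\text{for some }r>2. \tag{3.2}$$

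Convergence with any Q-order above one implies (3.2).

The first lemma contains the connectedness argument. In its application, $\lambda$ shifts the multiplier and $u_k$ is a rescaled iterate.

**Lemma 3.1.** *Let $S$ be a compact interval, let $0<\eta\le|S|$, and let $Q=\{(\xi,\lambda)\in S^2\mid|\xi-\lambda|\le\eta\}$. Suppose that continuous functions $u_k:Q\to\mathbb R$, $k\ge j$, satisfy the following conditions.*

*(i) The function $u_j$ depends on $\xi$ only.*

*(ii) For $k>j$, $0\le u_k\le\rho_k$, where $\sum_k\rho_k<\infty$.*

*(iii) For $k\ge j$, the equality $u_k(\xi,\lambda)=u_k(\xi',\lambda')$ implies*

$$|u_{k+1}(\xi,\lambda)-u_{k+1}(\xi',\lambda')|\ge|\lambda-\lambda'|.$$

*Then $|S|\le6\sum_{k>j}\rho_k$.*

*Proof.* Call an interval $[\lambda,\lambda']\subset S$ of length at least $\eta$ a *$k$-chord* if $u_k(\xi,\lambda)=u_k(\xi',\lambda')$ for some points $(\xi,\lambda)$ and $(\xi',\lambda')$ of $Q$. Let $D_k$ be the union of the interiors of the $k$-chords.

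By (i), every subinterval of $S$ of length $\eta$ is a $j$-chord, so $|D_j|=|S|$. By (ii) and (iii), a $k$-chord has length at most $\rho_{k+1}$, so $D_k$ is empty for large $k$. It therefore suffices to prove that

$$|D_k\setminus D_{k+1}|\le6\rho_{k+1}. \tag{3.3}$$

Let $\Gamma\subset D_k\setminus D_{k+1}$ be compact. Cover it by the interiors of finitely many $k$-chords, each interior meeting $\Gamma$. By the finite Vitali covering lemma, some pairwise disjoint chords $I_1,\dots,I_J$ among these have total length at least $|\Gamma|/3$. Number them from left to right, and put

$$V_i=u_{k+1}\big(\{(\xi,\lambda)\in Q\mid\lambda\in I_i\}\big).$$

As the continuous image of a convex set, $V_i$ is an interval. It lies in $[0,\rho_{k+1}]$, and $|V_i|\ge|I_i|$ by (iii).

Suppose that $V_i$ meets $V_l$ for some $l\ge i+2$. Then a $(k+1)$-chord has one end in $I_i$ and the other in $I_l$, and so contains $I_{i+1}$. The interior of $I_{i+1}$ then lies in $D_{k+1}$, which is impossible because it meets $\Gamma$.

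Thus the $V_i$ with odd indices are pairwise disjoint, as are those with even indices. Hence $|\Gamma|/3\le\sum_i|V_i|\le2\rho_{k+1}$, and (3.3) follows by inner regularity. ∎

For $r>2$, put $\beta(t)=|\log t|^{-r}$. Choose $\bar t\in(0,\exp(-r))$ so small that

$$\beta(t)\le\tfrac12,\qquad |\log(t\beta(t))|^r\le2|\log t|^r\qquad(0<t\le\bar t). \tag{3.4}$$

For a positive integer $M$, let $\mathcal E(r,M)$ be the set of $f\in\mathcal F$ for which the iteration is well defined and

$$x^k\le\bar t,\qquad x^{k+1}\le\beta(x^k)x^k,\qquad|f'(x^k)-p_k(x^k)|\le M\qquad(k\ge M). \tag{3.5}$$

These sets increase with $M$. They need not be closed, because the iteration may break down in a limit. The next lemma deals with this.

**Lemma 3.2.** *Assume **A3**, and suppose that $\mathcal E(r,M)$ is dense in a nonempty open subset of $\mathcal F$. Then, for some $M'\ge M$, the set $\mathcal E(r,M')$ contains a nonempty open set $\mathcal U$ on which all iterates depend continuously on $f$ and*

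$$x^k<\min\{\bar t,a,x^1,\dots,x^{k-1}\}\qquad(k\ge M'). \tag{3.6}$$

*Proof.* Choose a member of $\mathcal E(r,M)$ in the given open set. Its iterates tend to zero, so the inequality in (3.6) holds for it at some index $M'\ge M$. Let $\mathcal U$ be an open neighbourhood of this member, within the given set, on which $x^1,\dots,x^{M'}$ are defined, positive and continuous, and on which that inequality persists.

Suppose that these properties hold on $\mathcal U$ up to an index $k\ge M'$. The quantities

$$G=f''(x^k)+w_k(x^k),\qquad R=f'(x^k)-p_k(x^k)$$

are continuous on $\mathcal U$. By (3.1) and (3.5), on a dense subset we have $|R|\le M$, and $R$ lies in the closed interval with endpoints $Gx^k(1-\beta(x^k))$ and $Gx^k$. Both properties therefore hold throughout $\mathcal U$.

Fix $f\in\mathcal U$. Choose a smooth $g$ with $g'(x^k)=1$ and $g''(x^k)=0$, whose support lies in $(0,a)$ and contains no earlier iterate. For small $\tau$ of either sign, $f+\tau g\in\mathcal U$. This change preserves $x^1,\dots,x^k$ and $G$, and replaces $R$ by $R+\tau$. So $R$ is an interior point of the interval above.

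It follows that $G\ne0$ and $0<x^{k+1}<\beta(x^k)x^k$, and that $x^{k+1}=x^k-R/G$ is continuous on $\mathcal U$. Induction completes the proof. ∎

**Theorem 3.1.** *Assume **A3**. The set of $f\in\mathcal F$ for which iteration (3.1) is fast and the sequence $\{p_k(x^k)\}$ is bounded is meagre in $\mathcal F$.*

*Proof.* Each such $f$ lies in $\mathcal E(r,M)$ for some rational $r>2$ and some integer $M$. Suppose that one of these sets is somewhere dense. Take $\mathcal U$ from Lemma 3.2, rename $M'$ as $M$, and fix $f_0\in\mathcal U$. For $0<t\le a$, let

$$g_t(x)=-\int_x^\infty\chi(v/t)\,dv. \tag{3.7}$$

Then $g_t'=1$ on $[0,t/2]$ and $g_t=0$ on $[3t/4,\infty)$. Choose a compact interval $S$ of positive length such that $f_\xi=f_0+\xi g_a\in\mathcal U$ for all $\xi\in S$.

Let $j>M$ be arbitrary. Let $\tau(\xi)$ be the iterate $x^{j-1}$ for the objective $f_\xi$, and define

$$f_{\xi,\lambda}=f_\xi+(\lambda-\xi)\,g_{\tau(\xi)}.$$

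This function depends continuously on $(\xi,\lambda)$ and equals $f_\xi$ when $\lambda=\xi$. By compactness, there is $\eta\in(0,|S|]$ such that $f_{\xi,\lambda}\in\mathcal U$ on the set $Q$ of Lemma 3.1. Denote its iterates by $x^k(\xi,\lambda)$.

By (3.6), the added term vanishes near the first $j-1$ iterates for $f_\xi$. Hence $x^j(\xi,\lambda)$ depends on $\xi$ only. For $k\ge j$, the iterates lie in $(0,\tau(\xi)/2]$, where

$$f_{\xi,\lambda}'=f_0'+\lambda,\qquad f_{\xi,\lambda}''=f_0''.$$

Suppose that $x^k(\xi,\lambda)=x^k(\xi',\lambda')=t$ for some $k\ge j$. The two steps have the same coefficient $G=f_0''(t)+w_k(t)$. Each step has length at least $t/2$, so (3.1) and (3.5) give $|G|\le2M/t$. Therefore

$$|x^{k+1}(\xi,\lambda)-x^{k+1}(\xi',\lambda')|=\frac{|\lambda-\lambda'|}{|G|}\ge\frac{t}{2M}|\lambda-\lambda'|. \tag{3.8}$$

Now define the increasing function

$$U(x)=\frac{4M}{r-1}|\log x|^{1-r}\qquad(0<x<1).$$

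Both iterates in (3.8) lie in $(0,t\beta(t)]$. On that interval, $x|\log x|^r$ is increasing, and it is at most $2t$ by (3.4). Thus

$$U'(x)=\frac{4M}{x|\log x|^r}\ge\frac{2M}{t}$$

there. The functions $u_k=U(x^k(\xi,\lambda))$ therefore satisfy conditions (i) and (iii) of Lemma 3.1.

By (3.4) and (3.5), $x^k\le2^{-(k-M+1)}$ for $k\ge M$. So condition (ii) holds with

$$\rho_k=U\big(2^{-(k-M+1)}\big)=O(k^{1-r}),$$

which is summable because $r>2$. Lemma 3.1 gives $|S|\le6\sum_{k>j}\rho_k$. Neither $S$ nor $\rho_k$ depends on $j$, so letting $j\to\infty$ gives a contradiction. ∎

**Corollary 3.1.** *Assume **A3**, and suppose that $p_k$ and $w_k$ are bounded below on $(0,1]$, uniformly in $k$. Then iteration (3.1) is fast only for a meagre subset of $\mathcal F$. This applies to every sequence of convex barriers, with pure Newton steps, extrapolated steps, or any prescribed alternation of the two.*

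*Proof.* In a fast iteration, $0<x^{k+1}<x^k<1$ for large $k$. The identity

$$p_k(x^k)=f'(x^k)-[f''(x^k)+w_k(x^k)](x^k-x^{k+1})$$

then bounds $p_k(x^k)$ above, so Theorem 3.1 applies. For convex barriers, $-\psi_k'\ge0$ and $\psi_k\ge\psi_k(1)$ on $(0,1]$, and $\psi_k(1)\to0$. ∎

If $\bar f''>0$, the objectives with $f''>0$ form a nonempty open subset of $\mathcal F$, so failure is also generic among these convex problems. For a separable objective on the orthant $x\ge0$ in $\mathbb R^n$, system (2.1) decouples and the result applies to each component.

## 4. Convex barriers that are fast almost everywhere

Throughout this section, $\theta=\gamma=1.01$ in (2.5). We group the iterations into cycles $k\in\{3j,3j+1,3j+2\}$. Within cycle $j$, we set

$$N=N_j=\lceil\mu_{3j}^{-1/20}\rceil,\qquad \bar w_k=\frac1{N\sigma_{k+1}},\qquad\kappa_k=\bar w_k\mu_k=\frac{\mu_k^{-0.0201}}{N}.$$

Since $\theta^2=1.0201$ and $\theta^3=1.030301$, we have

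$$N^{-20.402}\le\mu_k=O(N^{-20}),\qquad N_{j+1}=\Theta(N^{1.030301}). \tag{4.1}$$

Consequently,

$$N^{-1}\le\kappa_k\le N^{-1/2},\qquad\frac{\kappa_k\mu_k}{\mu_{k+1}}=\frac{\mu_k^{-0.0301}}N\le N^{-1/3}. \tag{4.2}$$

Consider an active constraint with multiplier $\lambda$, whose slack stores the number $z$. We shall design the barrier so that a Newton step replaces $z$, up to a negligible error, by

$$T+N(\lambda-P),$$

where $P$ and $T$ are piecewise constant functions of $z$. Subtracting $P$ removes the known digits of $\lambda$. Multiplying by $N$ moves the unknown digits one place to the left. Adding $T$ writes known digits into the vacant places.

Write

$$\langle a_0;a_1,a_2,\dots\rangle=a_0+\sum_{l\ge1}a_lN^{-7-l},\qquad a_0\in N^{-7}\mathbb Z,\quad a_l\in\{0,\dots,N-1\}.$$

Omitted digits are zero, and expansions ending in an infinite string of digits $N-1$ are excluded. Put

$$\Delta_{3j}=N^{-9},\qquad\Delta_{3j+1}=\Delta_{3j+2}=N^{-11},\qquad\epsilon_k=N^{-1/2}\Delta_k.$$

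A *cell* of step $k$ is an interval $[l\Delta_k,(l+1)\Delta_k)$, $l\in\mathbb Z$, contained in $[1/k,k]$. Its *core* consists of its points at distance at least $\epsilon_k$ from both ends. We attach numbers $P$ and $T$ to each cell as follows.

| $k$ | left end of the cell | $P$ | $T$ |
|---|---|---|---|
| $3j$ | $\langle a_0;a_1,a_2\rangle$ | $\langle a_0;a_1,a_2\rangle$ | $\langle a_0;a_1\rangle$ |
| $3j+1$ | $\langle a_0;a_1,a_2,a_3,a_4\rangle$ | $\langle a_0;a_1,0,a_2,a_3,a_4\rangle$ | $\langle a_0;0,a_1,a_2,a_3\rangle$ |
| $3j+2$ | $\langle a_0;a_1,a_2,a_3,a_4\rangle$ | $\langle a_0;a_2,a_1,a_3,a_4\rangle$ | $P$ |

For $\lambda=\langle\lambda_0;\lambda_1,\lambda_2,\dots\rangle$, expanded in base $N_j$, define the *codes*

$$\begin{aligned}
Z_{3j}(\lambda)&=\lambda,\\
Z_{3j+1}(\lambda)&=\langle\lambda_0;\lambda_1,\lambda_3,\lambda_4,\lambda_5,\lambda_6,\lambda_7,\dots\rangle,\\
Z_{3j+2}(\lambda)&=\langle\lambda_0;\lambda_2,\lambda_1,\lambda_3,\lambda_4,\lambda_6,\lambda_7,\dots\rangle.
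\end{aligned}$$

Each is within $N^{-7}$ of $\lambda$. Call $\lambda>0$ *admissible* if, for all large $j$,

$$\operatorname{dist}(N_j^9\lambda,\mathbb Z)\ge2N_j^{-1/2}\quad\text{and}\quad\operatorname{dist}(N_j^{12}\lambda,\mathbb Z)\ge2N_j^{-1/2}. \tag{4.3}$$

**Lemma 4.1.** *Almost every $\lambda>0$ is admissible. If $\lambda$ is admissible and $k$ is large, every $z$ with $|z-Z_k(\lambda)|\le\epsilon_k$ lies in the core of the cell containing $Z_k(\lambda)$. The numbers attached to this cell satisfy $|\lambda-P|\le N^{-7}$ and*

$$|T+N(\lambda-P)-Z_{k+1}(\lambda)|+N^{-12}=o(\epsilon_{k+1}). \tag{4.4}$$

*Proof.* In each unit interval, (4.3) fails on a set of measure at most $8N_j^{-1/2}$. These bounds are summable, so the Borel–Cantelli lemma gives the first claim.

The fractional part of $Z_k(\lambda)/\Delta_k$ is that of $N^9\lambda$ if $k=3j$, and that of $N^{12}\lambda$ otherwise. By (4.3), $Z_k(\lambda)$ is at distance at least $2\epsilon_k$ from the ends of its cell. This proves the second claim. Both $P$ and $\lambda$ lie in $[\lambda_0,\lambda_0+N^{-7})$, which proves the third.

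For $k=3j$, we have

$$T=\langle\lambda_0;\lambda_1\rangle,\qquad N(\lambda-P)=\langle0;0,\lambda_3,\lambda_4,\dots\rangle.$$

For $k=3j+1$, we have $P=\langle\lambda_0;\lambda_1,0,\lambda_3,\lambda_4,\lambda_5\rangle$, and

$$T=\langle\lambda_0;0,\lambda_1,\lambda_3,\lambda_4\rangle,\qquad N(\lambda-P)=\langle0;\lambda_2,0,0,0,\lambda_6,\lambda_7,\dots\rangle.$$

In both cases the sum is exactly $Z_{k+1}(\lambda)$, and $\epsilon_{k+1}=N^{-11.5}$.

For $k=3j+2$, we have $T=P=\langle\lambda_0;\lambda_1,\lambda_2,\lambda_3,\lambda_4\rangle$. The sum is then within $N^{-10}$ of $\lambda=Z_{k+1}(\lambda)$, while $\epsilon_{k+1}=N_{j+1}^{-9.5}=\Omega(N^{-9.79})$ by (4.1). This proves (4.4) in all three cases. ∎

We next realize these rules with a convex barrier. Let

$$v_k(z)=z-\bar w_k\big(t_k(z)-t_{k+1}(z)\big).$$

For a cell with midpoint $\zeta$, let $\Lambda$ be the affine function determined by

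$$\Lambda(t_k(\zeta))=v_k(\zeta),\qquad\Lambda(t_{k+1}(T))=P, \tag{4.5}$$

and denote its slope by $-w$. The first condition will ensure convexity, and the second aims the Newton step.

**Lemma 4.2.** *For large $k$, uniformly over the cells and over the points $z$ of each cell,*

$$w=\bar w_k\big(1+O(N^{-6})\big),\qquad|\Lambda(t_k(z))-z|\le2\kappa_k. \tag{4.6}$$

*Moreover, there is a nonnegative, nonincreasing $C^\infty$ function $\psi_k$ on $(0,\infty)$ that equals $\mu_k/t$ near zero, vanishes for $t\ge\mu_k$, and agrees with the corresponding $\Lambda$ on the image under $t_k$ of each core.*

*Proof.* Let $D=t_k(\zeta)-t_{k+1}(T)$. Since $\zeta$ and $T$ are $O(k)$, we have $D=\mu_k(1+o(1))$. From (4.5),

$$wD=P-v_k(\zeta)=\bar w_kD+(P-\zeta)-\frac{T-\zeta}N.$$

Both $P$ and $T$ are within $N^{-7}$ of $\zeta$. Hence $w/\bar w_k=1+O(N^{-7}/\kappa_k)$, and (4.2) gives the first estimate.

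On the cell,

$$\Lambda(t_k(z))=v_k(\zeta)+w\sigma_k(z-\zeta),$$

where $0<w\sigma_k<1$ for large $k$. Also $0\le\zeta-v_k(\zeta)\le\kappa_k$ and $\Delta_k\le\kappa_k$, which gives the second estimate. In particular, these values are at least $1/k-2\kappa_k>0$.

The affine function $v_k$ has slope $1+\bar w_k(\sigma_k-\sigma_{k+1})>1$. The function $\Lambda\circ t_k$ has a smaller positive slope and agrees with $v_k$ at $\zeta$. It therefore maps the core into the interior of the image of the cell under $v_k$. These images are disjoint and are ordered as the cells are.

Since $t_k$ is decreasing, we have prescribed $\psi_k$ on finitely many disjoint compact subintervals of $(0,\mu_k)$ by positive affine pieces of negative slope, with a strict drop across every gap. Join consecutive pieces by smooth decreasing arcs. In the same way, join the last piece to zero before $t=\mu_k$, and join the first to $\mu_k/t$ at a point so close to zero that $\mu_k/t$ exceeds all the prescribed values. ∎

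Set $\phi_k(t)=\int_t^\infty\psi_k(v)\,dv$. For the finitely many indices not covered by Lemma 4.2, use $-\mu_k\log t$. This is a sequence of $C^\infty$ convex barriers, and it does not depend on the problem.

**Theorem 4.1.** *Suppose that **A1**–**A2** hold and that $y_i^*$ is admissible for each $i\in\mathcal A$. Let $k_0$ be a sufficiently large multiple of three, and let $x^{k_0}$ be any $k_0$-centred point. Then Algorithm 2.1, with pure Newton steps for the barriers $\phi_k$, is well defined. Moreover, with $\theta=1.01$,*

*(i) $x^k=x^*+\mu_kx'+o(\mu_k)$,*

*(ii) $\|x^{k+1}-x^*\|/\|x^k-x^*\|^\theta\to\|x'\|^{1-\theta}$, and*

*(iii) $|x_i^{k+1}-x_i^*|/|x_i^k-x_i^*|^\theta\to|x_i'|^{1-\theta}$ whenever $x_i'\ne0$.*

*Proof.* Let $z_i^k=\ell_k(c_i(x^k))$ for $i\in\mathcal A$, and take $M$ from Lemma 2.2. We prove by induction that

$$\|x^k-x^*\|\le M\mu_k,\qquad|z_i^k-Z_k(y_i^*)|\le\epsilon_k\quad(i\in\mathcal A). \tag{4.7}$$

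At $k=k_0$ this follows from Lemma 2.2, because $M\mu_{k_0}=O(N^{-20})$ and $\epsilon_{k_0}=N^{-9.5}$.

Assume (4.7). The inactive slacks exceed $\mu_k$, so they do not enter (2.1). Fix $i\in\mathcal A$ and write $\lambda=y_i^*$. By Lemma 4.1, $z_i^k$ lies in a core. Thus $c_i(x^k)>0$, and $\psi_k$ has the same value and derivative at $c_i(x^k)$ as the corresponding $\Lambda$.

The number $b_i$ in (2.2) therefore solves $\Lambda(b_i)=\lambda$. By (4.5), $b_i=t_{k+1}(T)-(\lambda-P)/w$. Using (4.6), the bound $|\lambda-P|\le N^{-7}$ and (4.4), we obtain

$$\begin{aligned}
\ell_{k+1}(b_i)&=T+N(\lambda-P)\big(1+O(N^{-6})\big)\\
&=T+N(\lambda-P)+O(N^{-12})\\
&=Z_{k+1}(\lambda)+o(\epsilon_{k+1}).
\end{aligned} \tag{4.8}$$

In particular, $b=\mu_{k+1}e+O(\sigma_{k+1})$. By (4.6) and (4.7), we also have

$$|\hat q_i-\lambda|\le2\kappa_k+\epsilon_k+N^{-7}\le4\kappa_k.$$

Lemma 2.1 now applies with $d=M\mu_k$, $\nu=4\kappa_k$ and $\omega=2N\sigma_{k+1}$. The step exists and is unique, and (2.3), (4.1) and (4.2) give

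$$x^{k+1}-x^*-\mu_{k+1}x'=O\big(\sigma_{k+1}+\mu_k^2+\kappa_k\mu_k+N\mu_k\sigma_{k+1}\big)=o(\mu_{k+1}). \tag{4.9}$$

Dividing (2.4) by $\sigma_{k+1}$ gives

$$z_i^{k+1}-\ell_{k+1}(b_i)=O\big(\mu_k^{0.9799}+N\mu_k\big)=O(N^{-19})=o(\epsilon_{k+1}). \tag{4.10}$$

These estimates are uniform over all points satisfying (4.7). For large $k_0$, (4.8)–(4.10) therefore give (4.7) at $k+1$, which completes the induction.

Statement (i) is (4.9). Statements (ii) and (iii) follow from it, since $\mu_{k+1}=\mu_k^\theta$ and $x'\ne0$. ∎

Multiplying $f$ by $\tau>0$ preserves $x^*$ and **A1**–**A2**, and multiplies $y^*$ by $\tau$. This gives the following consequence.

**Corollary 4.1.** *For every problem satisfying **A1**–**A2** and almost every $\tau>0$, Theorem 4.1 applies to the equivalent problem with objective $\tau f$.*

A single random rescaling of the objective, drawn from any density, thus avoids the exceptional multipliers with probability one.

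## 5. Discussion

We first check that Corollary 3.1 has no counterpart in which "meagre" is replaced by "of measure zero", even with a fixed starting point. In the setting of §3, let $k$ be a large multiple of three. Start at $t_k(1)$, take one pure Newton step with a convex barrier whose $\psi$ agrees with $\ell_k$ near that point, and continue with $\phi_k,\phi_{k+1},\dots$.

The first step has length $O(\sigma_k)$. It produces a point with $f'(x)-\ell_k(x)=O(\sigma_k^2)$, which is $k$-centred for large $k$. By Theorem 4.1, if $f'(0)$ is admissible, this method is fast for $f$ for all large $k$. Now consider the objectives $\bar f+\xi g_a$, $0\le\xi\le1$, with $g_a$ from (3.7). The set of $\xi$ for which the method is fast is a Borel set, and by Fatou's lemma its measure tends to one as $k\to\infty$.

We turn to the boundedness assumption of Theorem 3.1. If the perturbation may take large negative values, no multiplier needs to be excluded. Consider

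$$\psi_k(t)=\ell_{k+1}(t)\,\chi\Big(\frac t{4\mu_k}\Big)+\frac{\mu_{k+1}}t\,\chi\Big(\frac{2t}{\mu_{k+1}}\Big). \tag{5.1}$$

The associated barrier is nonconvex. Near the iterates it acts as a quadratic penalty on the shifted active constraints, a classical mechanism whose asymptotics were studied by Gould [5].

**Proposition 5.1.** *Assume **A1**–**A2**, and let $\theta,\gamma>1$ in (2.5). Suppose either that the active constraints are affine and $\gamma\theta<2$, or that $\theta(\theta+\gamma-1)<2$. With $\psi_k$ from (5.1), let $p_k=\psi_k$, $w_k=-\psi_k'$ and $q_k=\psi_{k-1}$. For large $k_0$ and any $k_0$-centred start, Algorithm 2.1 is well defined and satisfies (i)–(iii) of Theorem 4.1 with this $\theta$.*

*Proof.* Choose $0<\alpha<2/\theta-\gamma$, with $\alpha>\theta-1$ in the second case. Then $\alpha<1$. We show by induction that

$$\|x^k-x^*\|\le M\mu_k,\qquad|\ell_k(c_i(x^k))-y_i^*|\le\mu_k^\alpha\quad(i\in\mathcal A).$$

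Lemma 2.2 starts the induction. Under these bounds the active slacks are $\mu_k(1+o(1))$. The function $\psi_k$ equals $\ell_{k+1}$ on $[\mu_{k+1}/2,2\mu_k]$ and vanishes beyond $3\mu_k$. Hence the inactive terms vanish, and

$$\hat w_i=1/\sigma_{k+1},\qquad\hat q_i=\ell_k(c_i(x^k)),\qquad b_i=t_{k+1}(y_i^*).$$

Apply Lemma 2.1 with $d=M\mu_k$, $\omega=\sigma_{k+1}$ and $\nu=\mu_k^\alpha$. In the affine case $\hat q$ does not enter (2.1), so we may take $\nu=0$ instead. In either case, (2.3) gives $x^{k+1}=x^*+\mu_{k+1}x'+o(\mu_{k+1})$. By (2.4),

$$\ell_{k+1}(c_i(x^{k+1}))-y_i^*=O(\mu_k^{2-\gamma\theta})=o(\mu_{k+1}^\alpha).$$

This completes the induction and proves (i), from which (ii) and (iii) follow. ∎

Taking $\gamma$ close to one gives any order below $\sqrt2$. With affine active constraints it gives any order below $2$, and the steps are then pure Newton steps.

In the setting of §3, a step of this method from $x^k=\mu_k$ gives $f'(x^{k+1})-\ell_{k+1}(x^{k+1})=O(\mu_k^2)$, so $x^{k+1}$ is $(k+1)$-centred for large $k$. Every $f\in\mathcal F$ is thus solved fast from one of countably many fixed starts. By Baire's theorem, one of these starts succeeds on a nonmeagre set. Boundedness therefore cannot be omitted from Theorem 3.1.

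Finally, Theorem 3.1 does not cover line searches. A separate argument restricts them if we require, as in [7, Lemma 3.6], that one step carry every point passing a residual test to a point passing the next. Consider minimizing $y_1x_1+y_2x_2$ subject to $x\ge0$. The direction (2.1) is $s_i=-(y_i-p(x_i))/w(x_i)$.

**Proposition 5.2.** *Let $p\ge0$, $w>0$ and $0<\epsilon\le1/6$. Let $\psi$ and $\psi_+$ be continuous and nonincreasing on $(0,\infty)$, with limits $+\infty$ at zero and $0$ at infinity. Suppose that, whenever $y\in[1,3]^2$ and $x>0$ satisfy $|\psi(x_i)-y_i|\le\epsilon$ for $i=1,2$, some $\alpha>0$ gives $x^+=x+\alpha s>0$ with $|\psi_+(x_i^+)-y_i|\le\epsilon$ for $i=1,2$. Then*

$$\max\{t\mid\psi_+(t)\ge\tfrac12\}\ \ge\ \tfrac19\min\{t\mid\psi(t)\le3\}.$$

*Proof.* Denote the maximum by $t_+$ and the minimum by $t_-$. We may assume that $t_+\le t_-/2$. For $v\in[1+\epsilon,3-\epsilon]$, choose $t\ge t_-$ with $\psi(t)=v$, and take $x=(t,t)$ and $y=(v+\epsilon,v-\epsilon)$.

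Both $x_1^+$ and $x_2^+$ lie in $(0,t_+]$. Since $x_1^+\le t/2$ and $y_1-p(t)\le3$, we have $\alpha/w(t)\ge t/6$. Hence

$$x_2^+-x_1^+=\frac{2\epsilon\alpha}{w(t)}\ge\frac{\epsilon t_-}3.$$

By monotonicity, $|\psi_+-v|\le2\epsilon$ on $[x_1^+,x_2^+]$. Values of $v$ spaced $5\epsilon$ apart thus give at least $1/(3\epsilon)$ disjoint subintervals of $(0,t_+]$. Summing their lengths proves the result. ∎

For any barrier family with $\psi(t)=\Psi(t/\mu)$, this says that $\mu_+=\Omega(\mu)$, however the step length is chosen.

## 6. Conclusion

For primal methods with prescribed convex barriers and unit steps, the one-solve componentwise convergence of [7] cannot be obtained for all nondegenerate problems. From a suitable start, it can be obtained for almost all of them, with order 1.01.

The construction of §4 shows what is possible in exact arithmetic, and we do not propose it as a practical algorithm. Its exponent has not been optimized, and the required starting index depends on the arithmetic of the multipliers. The lower bound of §3 does not exclude fast convergence over several steps, superlinear rates slower than (3.2), or parameters adapted to the current gradient. Two questions remain open: what is the largest order attainable almost everywhere with convex barriers, and does the lower bound extend to coupled objectives in several variables?
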